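\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\smallbreak\textit{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\begin{center}
{\large\sc Subdifferential determination without semismoothness}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
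We show that the limiting subdifferential can determine a function about which the Clarke subdifferential says nothing. On the Euclidean space $\R^n$, $n\ge2$, there is a nonexpansive function whose Clarke subdifferential is the unit ball at every point, and which is, up to a constant, the only lower semicontinuous function having its limiting subdifferential. On every separable Banach space of dimension at least two, there are functions $g$ such that the mere inclusion of a subdifferential of a proper lower semicontinuous $f$ in the approximate subdifferential of $g$ forces $f-g$ to be constant. Such a $g$ can be continuous and nowhere Hadamard differentiable. It can also be nonexpansive, with a Clarke subdifferential that everywhere contains the dual ball of a prescribed radius $\rho<1$. None of this is possible on the real line. Finally, we characterize by an integration formula the Lipschitz functions on $\R^n$ that are determined by inclusion of limiting subdifferentials.

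\section{Introduction}\label{intro}

Rockafellar \cite{Roc82} warned that the Clarke subdifferential $\del_C f$ of a Lipschitz function may have very little to do with the function. Borwein, Moors and Wang later proved that this is the typical case:

\begin{quote}\small
\textbf{Theorem} (Generic triviality \cite{BMW01}).
\textit{Among the nonexpansive functions on a Banach space $X$, those satisfying $\del_Cf(x)=B_{X^*}$ at every point form a residual set.}
\end{quote}

\noindent
Commenting on this theorem, Borwein \cite{Bor16} notes that the limiting subdifferential fares no better in separable spaces, and recommends working in well structured classes of functions.

Lassonde \cite{Las17,Las18} isolated a structure which suffices, called upper semismoothness. His theorems give conditions under which
\begin{equation}\label{impl}
\del f\subset\del g\ \Longrightarrow\ f=g+{\rm const},
\end{equation}
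and they hold for all subdifferentials at once. The reason is that $\del g$ enters only through an upper regularization of its support function, and this regularization does not depend on $\del$. For locally Lipschitz $g$, the method therefore uses only information that is present in $\del_Cg$. The limiting subdifferential $\del_Lg$ need not have convex values, however. One may ask whether a function can be recovered from the information that convexification destroys.

We show that it can, in every dimension from two on. On the Euclidean space $\R^n$, $n\ge 2$, we construct a nonexpansive $g$ such that
\[
\del_Cg\equiv B_{\R^n}\qquad\text{and yet}\qquad
\del_Lf=\del_Lg\ \Longrightarrow\ f=g+{\rm const}
\]
for all lower semicontinuous $f$ (Theorem \ref{maximal}). Thus $g$ shares its Clarke subdifferential with a residual set of nonexpansive functions, and its limiting subdifferential only with the functions $g+{\rm const}$.

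On every separable Banach space of dimension at least two, we obtain the stronger property \eqref{impl} for each subdifferential contained in Ioffe's approximate subdifferential, with $f$ only assumed proper and lower semicontinuous. The function $g$ can be nonexpansive with $\del_Cg(x)\supset\rho B_{X^*}$ for all $x$, where $\rho<1$ is prescribed (Theorem \ref{fat}). It can also be continuous and nowhere Hadamard differentiable (Theorem \ref{rough}). In all three theorems the functions obtained are dense, among the nonexpansive or the continuous functions, for uniform convergence on compact sets. Neither the value $\rho=1$ in Theorem \ref{fat} nor dimension one can be allowed. We also give a formula which recovers a Lipschitz function on $\R^n$ from $\del_L g$ exactly when \eqref{impl} holds for $\del_L$ (Theorem \ref{formula}).

The determination problem goes back to Moreau \cite{Mor65} and Rockafellar \cite{Roc70} for convex functions. Nonconvex classes were treated, among others, by Correa and Jofr\'e \cite{CJ89}, Poliquin \cite{Pol91}, Borwein and Moors \cite{BM97}, Thibault and Zagrodny \cite{TZ10}, and recently Ivanov, Konstantinov and Zlateva \cite{IKZ25}. All these works require some regularity of $g$. A subdifferential that reduces to the gradient at points of differentiability, such as the Fr\'echet or the Michel-Penot one, determines all Lipschitz functions on $\R^n$ by Rademacher's theorem (see \cite{BQ93}). That argument applies neither to $\del_L$ nor to nowhere differentiable functions. The closest earlier result known to us is due to D.~Borwein, J.~M.~Borwein and Wang \cite{BBW96}: in dimension at least two, $\del_Lg$ and $\del_Cg$ may differ almost everywhere.

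Our technique uses the complement of the subdifferential. If the graph of $\nabla\varphi$ misses $\del_Lf$, then $f-\varphi$ has no local minimum. Finitely many conditions of this kind locate a function to any given accuracy, and they remove only finitely many slopes above each point. In dimension at least two one can walk around these slopes, so the function can be made rougher while the conditions are preserved. We alternate the two operations and pass to the limit. Section \ref{subsect} collects the facts on subdifferentials. Section \ref{capsect} contains the integration formula and a determination criterion. Section \ref{obstsect} shows how to avoid the removed slopes. The three main theorems are proved in Section \ref{detsect}.

\section{Subdifferentials and partial subgradients}\label{subsect}

Throughout, $X$ is a real Banach space, $B_X$ and $B_{X^*}$ are the closed unit balls, and $B(x,r)$, $B[x,r]$ are the open and closed balls of centre $x$. Functions $f:X\to\xR$ are proper and lower semicontinuous (lsc). We identify an operator with its graph $T\subset X\times X^*$, and call the sets $T(x)$ its \textit{sections}. The closed $\delta$-neighbourhood of a set $\Gamma$ is written $\Gamma_\delta$.

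We write $\del_P$, $\del_F$, $\del_L$ and $\del_C$ for the proximal, Fr\'echet, limiting and Clarke subdifferentials. For locally Lipschitz $g$, the support function of $\del_Cg(x)$ is the Clarke subderivative $g^0(x;\cdot)$, and $g^0$ is jointly upper semicontinuous.

The word \textit{subdifferential} has the meaning of \cite{Las17}: an operator $\del$ lying between the convex and the Clarke subdifferentials and obeying the Separation Principle. We only need the following part of that principle.
\medbreak\noindent
(SP) \textit{If $\varphi$ is convex and Lipschitz and $f+\varphi$ has a local minimum at $\bar x\in\dom f$, there is a net $(x_\nu,x_\nu^*)$ in $\del f$ such that $x_\nu\to\bar x$ and $-x_\nu^*$ converges weak$^*$ to a subgradient of $\varphi$ at $\bar x$.}
\medbreak

For a finite-dimensional subspace $E\subset X$, let $\del_F^Ef(y)\subset E^*$ be the Fr\'echet subdifferential at $0$ of $v\in E\mapsto f(y+v)$. For continuous $g$, Ioffe's \textit{approximate subdifferential} \cite{Iof86} is
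\[
\del_Ag:=\bigcap_{\dim E<\infty}\overline{\{(y,y^*)\,:\,y^*|_E\in\del^E_Fg(y)\}},
\]
with closures in the norm$\,\times\,$weak$^*$ topology. It contains the proximal, Fr\'echet and Hadamard subdifferentials and their limiting versions. In finite dimensions, $\del_Ag=\del_Lg$.

The following facts are standard for lsc functions in finite dimensions; see \cite[8.47, 10.6]{RW98} and \cite[Ch.~1, Theorem 7.3]{CLSW98}.
\begin{itemize}\itemsep0pt
\item[(F1)] $\del_Lu$ lies in the closure of $\del_Pu$, and it is closed if $u$ is continuous.
\item[(F2)] If continuous functions $u_i$ converge uniformly to $u$, then every point of $\del_Fu$ is a limit of points of $\del_Fu_i$.
\item[(F3)] If $u\not\equiv+\infty$ on an open convex set $V$ and all its proximal subgradients on $V$ have norm at most $\ell$, then $u$ is finite and $\ell$-Lipschitz on $V$.
\item[(F4)] If $u$ is locally Lipschitz, each $p\in\del^E_Fu(y)$ is the restriction to $E$ of an element of $\del_Lu(y)$.
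\end{itemize}

We also recall a known penalization argument, in the form needed below.

\begin{proposition}[Lifting of partial subgradients]\label{lift}
Let $\del$ be a subdifferential, $f$ be lsc, $p\in\del^E_Ff(y)$ and $\eps>0$. There is $(x,x^*)\in\del f$ with $\|x-y\|<\eps$ and $\|x^*|_E-p\|<3\eps$.
\end{proposition}

\begin{proof}
Extend $p$ to $\tilde p\in X^*$ and put $F:=f-\la\tilde p,\cdot-y\ra+\eps\|\cdot-y\|$. Choose $r\in{]}0,\eps[$ so that $F$ is bounded below on $B[y,r]$ and $y$ is its only minimizer on $(y+E)\cap B[y,r]$. Let $F_k:=F+k\dist(\cdot,y+E)$. Ekeland's principle gives $x_k\in B[y,r]$ which satisfies $F_k(x_k)\le f(y)$ and minimizes $F_k+\eps\|\cdot-x_k\|$ on this ball.

Since $\dist(x_k,y+E)\to0$, the sequence $(x_k)$ is relatively compact. By lower semicontinuity its only cluster point is $y$. So $x_k\in B(y,r)$ for large $k$, and (SP) applies at $x_k$. Every subgradient of the convex function added to $f$ has a restriction to $E$ within $2\eps$ of $-p$. The result follows.
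\end{proof}

\begin{defn}\label{strong}
A continuous function $g:X\to\R$ is \textit{strongly determined} if, for every subdifferential $\del$ and every proper lsc $f$,
\[
\del f\subset\del_Ag\ \Longrightarrow\ f=g+{\rm const}.
\]
\end{defn}

Such a function satisfies \eqref{impl} for every subdifferential $\del$ with $\del g\subset\del_Ag$. On $\R^n$, Proposition \ref{lift} and (F1) show that strong determination is equivalent to \eqref{impl} for $\del=\del_L$.

\section{Caps and an integration formula}\label{capsect}

Let $E$ be a finite-dimensional space with fixed Euclidean coordinates. A \textit{cap} is a pair $(D,c)$, where $D$ is a closed Euclidean ball and $c$ is a polynomial of degree at most two. Its \textit{trace} is the set $\{(x,\nabla c(x)):x\in D\}$. A cap is \textit{rational} if the centre and radius of $D$ and the coefficients of $c$ are rational.

\begin{proposition}[Testing with caps]\label{caps}
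Let $u:V\to\xR$ be lsc on an open set $V\subset E$.

{\rm(a)} If $D\subset V$ and the trace of $(D,c)$ misses $\del_Fu$, then $\min_D(u-c)=\min_{\bd D}(u-c)$.

{\rm(b)} Let $T\subset E\times E^*$ be closed and $(z,p)\in\del_Pu\setminus T$. There is a rational cap $(D,c)$ whose trace misses $T$, such that $D\subset V$, $z\in{\rm int}\,D$ and $(u-c)(z)<\min_{\bd D}(u-c)$.
\end{proposition}

\begin{proof}
(a) If a finite minimum is attained at $y\in{\rm int}\,D$, then $\nabla c(y)\in\del_Fu(y)$.

(b) Let $c_0:=\la p,\cdot-z\ra-\sigma|\cdot-z|^2$. For $\sigma$ large and $r$ small we have $u-c_0\ge u(z)+|\cdot-z|^2$ on $B[z,r]\subset V$, and the trace of $(B[z,r],c_0)$ misses $T$. Take a rational ball $D\subset B[z,r]$ with $z$ in its interior, then a rational $c$ close enough to $c_0$.
\end{proof}

Let $g$ be Lipschitz on $\R^n$, let $\ell$ be the supremum of the norms of its limiting subgradients, and let $a\in\R^n$. The \textit{probes at $a$} are the continuous functions obtained by finitely many uses of two rules:
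\begin{itemize}\itemsep0pt
\item[(i)] $-\ell|\cdot-a|$ is a probe;
\item[(ii)] if $\varphi$ is a probe, the trace of a cap $(D,c)$ misses $\del_Lg$, and $c<\varphi$ on $\bd D$, then the function equal to $\max(\varphi,c)$ on $D$ and to $\varphi$ elsewhere is a probe.
\end{itemize}
Let $\Phi_a$ be the supremum of the probes at $a$. It depends only on the set $\del_Lg$. The next proof adapts Perron's method in the form given by Ishii \cite{Ish87}.

\begin{theorem}[Integration formula for the limiting subdifferential]\label{formula}
Let $g:\R^n\to\R$ be Lipschitz. Then $\Phi_a$ is the smallest lsc function $f$ with $f(a)=0$ and $\del_Lf\subset\del_Lg$. Consequently, $g$ is strongly determined if and only if
\begin{equation}\label{intform}
g(b)-g(a)=\sup\{\varphi(b):\varphi\text{ is a probe at }a\}\quad\text{for all }a,b\in\R^n.
\end{equation}
\end{theorem}

\begin{proof}
Any $f$ as in the statement is $\ell$-Lipschitz by (F3). By induction on the rules and Proposition \ref{caps}(a), it majorizes every probe. In particular $\Phi_a\le g-g(a)$. Thus $\Phi_a$ is finite and lsc, and $\Phi_a(a)=0$.

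The probes form a directed family. Indeed, if the caps that build a probe $\varphi'$ are applied in the same order to another probe $\varphi$, the result is a probe above both.

Suppose that $(z,p)\in\del_P\Phi_a\setminus\del_Lg$. Take the cap of Proposition \ref{caps}(b) for $T=\del_Lg$, and add a constant to $c$ so that $c(z)>\Phi_a(z)$ and $c<\Phi_a$ on $\bd D$. By compactness and directedness, a single probe exceeds $c$ on $\bd D$. Rule (ii) then gives $\Phi_a(z)\ge c(z)$, a contradiction. Hence $\del_L\Phi_a\subset\del_Lg$ by (F1).

If $g$ is strongly determined, this inclusion yields \eqref{intform}. Conversely, if \eqref{intform} holds and $\del_Lf\subset\del_Lg$, then $f$ is finite and $f(b)-f(a)\ge g(b)-g(a)$ for all $a,b$. So $f-g$ is constant.
\end{proof}

Call $G:E\to\R$ \textit{piecewise smooth} if it is locally Lipschitz and is $C^1$ on an open set of full measure. Finitely many caps locate such a function approximately.

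\begin{proposition}[Finitely many caps suffice]\label{pin}
Let $G$ be piecewise smooth on a finite-dimensional normed space $E$, let $C\subset E$ be compact and $0<\eta\le1$. There is a compact set $\Gamma\subset E\times E^*$ with finite sections, disjoint from $\del_LG$, with the following property.

Let $x\in C$ and $r\in[\eta,1]$. Let $u:E\to\xR$ be lsc, with $u(x)=0$, $u\ge-1$ on $B(x,r)$ and $\del_Fu\cap\Gamma=\emptyset$. Then for every $y\in B[x,r/2]$ there is $y'\in B(y,\eta)$ such that
\[
u(y')<G(y)-G(x)+\eta.
\]
\end{proposition}

\begin{proof}
Enumerate the rational caps whose traces miss $\del_LG$. Suppose that, for every $i$, the union of the first $i$ traces fails the property, and let $x_i,r_i,u_i,y_i$ witness the failure. After extraction, $(x_i,r_i,y_i)\to(x,r,y)$ and $u_i$ epi-converges to an lsc function $u$ \cite[7.6]{RW98}. We have $u(x)\le0$, and $u\ge-1$ on $V:=B(x,r)$.

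We claim that $\del_Pu\subset\del_LG$ over $V$. Otherwise Proposition \ref{caps}(b) gives a cap $(D,c)$ of our list and $z\in{\rm int}\,D$ with $(u-c)(z)<\min_{\bd D}(u-c)$. By epi-convergence,
\[
\limsup_i\min_D(u_i-c)\le(u-c)(z)<\min_{\bd D}(u-c)\le\liminf_i\min_{\bd D}(u_i-c).
\]
For large $i$ this contradicts Proposition \ref{caps}(a).

By (F3) and (F1), $u$ is Lipschitz on $V$ and $\del_Lu\subset\del_LG$ there. So $\nabla u=\nabla G$ almost everywhere, $u-G$ is constant on $V$, and $u(y)\le G(y)-G(x)$. Choose $y_i'\to y$ with $\limsup_i u_i(y_i')\le u(y)$. For large $i$, the point $y_i'$ satisfies the conclusion for $x_i,r_i,u_i,y_i$, a contradiction.
\end{proof}

To use this in a Banach space we need some notation. A \textit{frame} is a bounded linear projection $Q$ on $X$ whose range $E$ has finite dimension at least two. We put
\[
J_Q(x,x^*):=(Qx,x^*|_E).
\]
A function $g$ is \textit{carried} by $Q$ if $g=g\circ Q$. A subset of $X\times X^*$ is \textit{carried} by $Q$ if it is an inverse image under $J_Q$. A frame \textit{extends} $Q$ if its range contains $E$ and its kernel lies in $\ker Q$; it then carries everything that $Q$ carries.

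Given finitely many vectors and functionals, $Q$ has an extension whose range contains the vectors and on whose kernel the functionals vanish. To see this, let $N$ be the intersection of $\ker Q$ with the kernels of the functionals. Take as range a finite-dimensional $E'$ that contains $E$ and the vectors and satisfies $E'+N=X$. Take as kernel a closed complement of $E'\cap N$ in $N$.

\begin{proposition}[Criterion for strong determination]\label{criterion}
Let $g_0,g_1,\ldots$ be continuous functions on $X$ converging uniformly to $g$. Let $Q_1,Q_2,\ldots$ be frames whose ranges $E_j$ increase and have dense union. Assume that, for every $j\ge1$:
\smallbreak
{\rm(\ref{criterion}.1)} $g_{j-1}$ is carried by $Q_j$, its restriction $G$ to $E_j$ is piecewise smooth, and $\Gamma^j$ is given by Proposition \ref{pin} for $G$, $C=\overline{Q_j(jB_X)}$ and $\eta=1/j$;
\smallbreak
{\rm(\ref{criterion}.2)} there is $\delta_j>0$ such that $(Q_jy,p)\notin\Gamma^j_{\delta_j}$ whenever $i\ge j$, $y\in X$ and $p\in\del_F^{E_j}g_i(y)$.
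\smallbreak\noindent
Then $g$ is strongly determined.
\end{proposition}

\begin{proof}
Apply (F2) on $y+E_j$. It shows that $\dist((Q_jy,p),\Gamma^j)\ge\delta_j$ for all $p\in\del_F^{E_j}g(y)$. Since $J_{Q_j}$ is norm$\,\times\,$weak$^*$ continuous, the set $J_{Q_j}(\del_Ag)$ is also at distance at least $\delta_j$ from $\Gamma^j$. Now let $\del f\subset\del_Ag$. Proposition \ref{lift} yields
\begin{equation}\label{miss}
(Q_jy,p)\notin\Gamma^j\quad\text{for all }j,\ y\in X,\ p\in\del_F^{E_j}f(y).
\end{equation}

Fix $x_0\in\dom f$, and $r\in{]}0,1]$ such that $f\ge f(x_0)-1$ on $B(x_0,r)$. Let $v\in\bigcup_jE_j$ with $\|v\|\le r/2$. For large $j$, \eqref{miss} allows us to apply Proposition \ref{pin} with $x=Q_jx_0$, $y=x+v$ and $u(\xi)=f(x_0+\xi-x)-f(x_0)$. We obtain $v_j$ with $\|v_j-v\|<1/j$ and
\[
f(x_0+v_j)-f(x_0)<g_{j-1}(x_0+v)-g_{j-1}(x_0)+1/j.
\]
In the limit, the lsc function $w:=f-g$ satisfies $w(x_0+v)\le w(x_0)$. By density and lower semicontinuity, $w\le w(x_0)$ on $B(x_0,r/2)$.

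Hence each set $\{w\le t\}$, $t\in\R$, is open as well as closed. It is therefore empty or equal to $X$, and $w$ is a finite constant.
\end{proof}

\section{Functions avoiding obstacles}\label{obstsect}

We give two ways of modifying a function while keeping its subgradients out of a closed set $O$, called the \textit{obstacle}.

For the first, let $Q$ be a frame with range $E$, and let $\Omega=\Omega+\ker Q$ be open in $X$. Let $g:X\to\R$ be $C^1$ on $\Omega$ with $\Lip g<1$. Let $O$ be relatively closed in $\Omega\times X^*$ and disjoint from the graph of $\nabla g$. If $Q$ carries $g$ and $O$, we call the pair $(g,O)$ \textit{admissible}. Its set of \textit{reachable slopes} is the set $\cR(g,O)\subset\Omega\times X^*$ whose section at $x$ is the connected component of $\nabla g(x)$ in
\[
\{p\in X^*:\|p\|<1\}\setminus O(x).
\]
Here $X^*$ has its norm topology. The nested bumps in part (c) below are a familiar device for prescribing ranges of gradients; see \cite{AD01,BFKL01}.

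\begin{proposition}[Reachable slopes]\label{reach}
Let $(g,O)$ be admissible and $\cR:=\cR(g,O)$.

{\rm(a)} $\cR$ is open and $\cR(x)=\cR(Qx)$. If $p\in\cR(x)$, $\|p'\|<1$ and $p'|_E=p|_E$, then $p'\in\cR(x)$.

{\rm(b)} Let $\Gamma\subset(\Omega\cap E)\times E^*$ be compact, with finite sections, and disjoint from the graph of $\nabla(g|_E)$. For small $\delta>0$ the pair $(g,O\cup J_Q^{-1}(\Gamma_\delta))$ is admissible. As $\delta\searrow0$, its sets of reachable slopes $\cR^\delta$ increase to $\cR\setminus J_Q^{-1}(\Gamma)$.

{\rm(c)} Let $(z,q)\in\cR$ and $\eta>0$. There is a $C^\infty$ function $b$, with $|b|\le\eta$ and $b(x)=0$ for $\|Q(x-z)\|\ge\eta$, such that $(g+b,O)$ is admissible for an extension of $Q$,
\[
\nabla(g+b)(z)=q\quad\text{and}\quad\cR(g+b,O)=\cR.
\]
\end{proposition}

\begin{proof}
(a) A path in $\cR(x)$ from $\nabla g(x)$ to $p$ is compact. So some connected neighbourhood of it in the open unit ball misses $O(x')$ and contains $\nabla g(x')$ for all $x'$ near $x$. Hence $\cR$ is open. The other two assertions hold because $Q$ carries $g$ and $O$; for the last one, use the segment $[p,p']$.

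(b) Admissibility follows from the compactness of $\Gamma$. Each section of $J_Q^{-1}(\Gamma)$ is a finite union of closed affine subspaces of codimension $\dim E\ge2$. Removing it does not disconnect the open connected set $\cR(x)$. Thus, if $(x,p)\in\cR\setminus J_Q^{-1}(\Gamma)$, there is a path $\Lambda\subset\cR(x)$ from $\nabla g(x)$ to $p$ such that $J_Q(\{x\}\times\Lambda)$ misses $\Gamma$. This compact set misses $\Gamma_\delta$ for small $\delta$, so $(x,p)\in\cR^\delta$. The reverse inclusion and the monotonicity are clear.

(c) Let $\Lambda\subset\cR(z)$ be a polygonal path from $\nabla g(z)$ to $q$. Extend $Q$ to a frame $Q'$ on whose kernel all elements of $\Lambda$ vanish. By (a), there are $\delta,r>0$ such that $\Lambda_{2\delta}\subset\cR(x)$ whenever $\|Q'(x-z)\|\le r$. Let $\beta$ be a smooth function on the range of $Q'$, equal to $1$ near $0$ and supported in the open unit ball. Put $A:=\sup|\beta|+\|Q'\|\sup\|\nabla\beta\|$. Choose points $\nabla g(z)=p_0,p_1,\ldots,p_k=q$ of $\Lambda$ with $A\|p_{i+1}-p_i\|\le\delta/2$.

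We add to $g$, one after the other, the functions
\[
b_i(x):=\beta\bigl(Q'(x-z)/r_i\bigr)\,\la p_{i+1}-p_i,x-z\ra,\qquad0\le i<k.
\]
Before $b_i$ is added, the gradient at $z$ is $p_i$. Choose $r_i\le r$ so small that the current gradient is within $\delta/2$ of $p_i$ when $\|Q'(x-z)\|\le r_i$. Since $\|\nabla b_i\|\le\delta/2$, the new gradient at these points lies in $\Lambda_\delta\subset\cR(x)$. Elsewhere it is unchanged, and at $z$ it is $p_{i+1}$. So the reachable slopes are unchanged. The Lipschitz constant stays below $1$, because $\Lambda_\delta\subset(1-\delta)B_{X^*}$. If the $r_i$ are small enough, $b:=\sum_ib_i$ has the required size and support.
\end{proof}

The second method uses nonsmooth perturbations with large slopes. Let $E_0\subset E$ be finite-dimensional spaces with $\dim E_0\ge2$. Let $O\subset E\times E^*$ be closed, and assume that $p|_{E_0}$ is bounded for $(x,p)\in O$. Call $e\in E^*$ a \textit{free direction at $(x,p)$} if $e|_{E_0}\ne0$ and the line $p+\R e$ misses $O(x)$. A piecewise smooth $G:E\to\R$ is \textit{free of $O$} if there is a free direction at every point of $\del_LG$. In that case $\del_LG$ misses $O$.

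\begin{proposition}[Free directions and spikes]\label{spike}
Let $G$ be free of $O$.

{\rm(a)} If $\Gamma\subset E\times E^*$ is compact, has finite sections and misses $\del_LG$, then $G$ is free of $O\cup\Gamma_\delta$ for some $\delta>0$.

{\rm(b)} Let $G$ be $C^1$ on an open neighbourhood $V$ of $z$, and let $h>0$. There is a continuous piecewise affine function $s$ with compact support in $V$, such that $0\le s\le h=s(z)$ and $G+s$ is free of $O$.
\end{proposition}

\begin{proof}
The set of $(x,p,e)$ such that $e$ is free at $(x,p)$ is open. Indeed, suppose that $(x_i,p_i,e_i)\to(x,p,e)$, $e|_{E_0}\ne0$ and $(x_i,p_i+t_ie_i)\in O$. Then $(t_i)$ is bounded, so $p+\R e$ meets $O(x)$.

(a) Let $U^\delta$ be the set of points having a free direction for $O\cup\Gamma_\delta$. It is open, and it increases as $\delta$ decreases. Let $(x,p)\in\del_LG$. By openness, and since $\dim E\ge2$, infinitely many lines through $p$ have a free direction for $O$. One of them misses the finite set $\Gamma(x)$, and hence misses $\Gamma_\delta(x)$ for small $\delta$. So the sets $U^\delta$ cover $\del_LG$.

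Let $C$ be the projection on $E$ of $\Gamma_1$. The part of $\del_LG$ over $C$ is compact, so it lies in one $U^\delta$ with $\delta\le1$. Over $E\setminus C$ the obstacle has not changed.

(b) The free directions at $(z,\nabla G(z))$ form a nonempty open set, which contains a basis $e^1,\ldots,e^m$ of $E^*$. Shrink $V$ so that each $e^i$ is free at $(y,\nabla G(y))$ for all $y\in V$. Put
\[
s(y):=\Bigl(h-M\max_i|\la e^i,y-z\ra|\Bigr)^+=\min_{i,\pm}\bigl(h\pm M\la e^i,y-z\ra\bigr)^+.
\]
For large $M$ the support of $s$ lies in $V$. A Fr\'echet subgradient of a finite minimum is a subgradient of every active function. Therefore $\del_Ls(y)\subset\bigcup_i\R e^i$. So for $y\in V$ each point of $\del_L(G+s)(y)$ lies on one of the lines $\nabla G(y)+\R e^i$, and these lines miss $O(y)$. Outside the support of $s$ nothing has changed.
\end{proof}

\section{Subdifferential determination property}\label{detsect}

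In this section, density refers to uniform convergence on compact sets.

\begin{theorem}[Determination with a nearly maximal Clarke subdifferential]\label{fat}
Let $X$ be a separable Banach space with $\dim X\ge2$, and let $0<\rho<1$. The nonexpansive functions $g$ which are strongly determined and satisfy
\[
\rho B_{X^*}\subset\del_Cg(x)\quad\text{for all }x\in X
\]
are dense in the set of nonexpansive functions.
\end{theorem}

\begin{proof}
On a compact set, a nonexpansive $h$ is approximated by functions $\lambda\min_i(h(a_i)+\max_k\la x_k^*,\cdot-a_i\ra)$, with $0<\lambda<1$ and finitely many $a_i\in X$ and $x_k^*\in B_{X^*}$. These are carried by frames and can be mollified. It is thus enough to approximate uniformly, within a given $\eps>0$, a $C^1$ function $g_0$ which is carried by a frame and has $\Lip g_0<1$.

Take $\Omega=X$, $O_0=\emptyset$ and $\tau_j:=(1-\rho)2^{-j-1}$. We construct admissible pairs $(g_j,O_j)$, with $O_j$ increasing, which have the following property.
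\begin{itemize}
\item[$(I_j)$] For every $x\in X$ and every unit vector $u$, there is $p\in\cR(g_j,O_j)(x)$ with $\|p\|\le1-\tau_j$ and $\la p,u\ra\ge\rho+\tau_j$.
\end{itemize}
Property $(I_0)$ is the Hahn-Banach theorem. Let $(z_j,u_j)$ run through a countable dense subset of $X\times\{\|u\|=1\}$, each pair occurring infinitely often.

\step{First step: enlarging the obstacle.}
Given $(g_{j-1},O_{j-1})$, extend its frame to a frame $Q_j$ whose range $E_j$ contains $z_j$. Choose $\Gamma^j$ as in (\ref{criterion}.1). Let $\cR$ and $\cR^\delta$ be as in Proposition \ref{reach}(b), and let $C\subset E_j$ be the projection of $\Gamma^j_1$.

Fix $x\in C$. The restrictions to $E_j$ of the elements of $\cR(x)$ form a bounded set, and the section of $J_{Q_j}^{-1}(\Gamma^j)$ at $x$ is nowhere dense. So there are $q_1,\ldots,q_k\in\cR(x)$, outside that section, such that each $p\in\cR(x)$ satisfies $\|(p-q_i)|_{E_j}\|\le\tau_j$ for some $i$. By Proposition \ref{reach}(a),(b), all the $q_i$ belong to $\cR^\delta(x')$ for $x'$ near $x$ and $\delta$ small.

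Given a unit vector $u$, take $p\in\cR(x)$ from $(I_{j-1})$. The Hahn-Banach theorem gives $p'$ with $\|p'-p\|\le\tau_j$ and $p'|_{E_j}=q_i|_{E_j}$ for some $i$. Then $\|p'\|\le1-\tau_j$ and $\la p',u\ra\ge\rho+\tau_j$. By Proposition \ref{reach}(a), $p'\in\cR^\delta(x')$ for the same $x'$ and $\delta$.

Cover $C$ by finitely many such neighbourhoods. Sections depend only on $Q_jx$, and for $\delta\le1$ they are unchanged when $Q_jx\notin C$. We obtain $\delta_j\in{]}0,1]$ such that $g_{j-1}$ and
\[
O_j:=O_{j-1}\cup J_{Q_j}^{-1}(\Gamma^j_{\delta_j})
\]
form an admissible pair whose reachable slopes satisfy the requirement in $(I_j)$.

\step{Second step: creating a large slope.}
By Proposition \ref{reach}(c), there is $g_j=g_{j-1}+b_j$ with the same reachable slopes and $\la\nabla g_j(z_j),u_j\ra>\rho$. Choose $t_j\in{]}0,1/j[$ with
\[
g_j(z_j+t_ju_j)-g_j(z_j)>\rho t_j.
\]
When choosing $b_j$, we require that $|b_j|\le2^{-j}\eps$, and that $|b_j|\le2^{-j}t_i/i$ for $1\le i<j$.

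\step{Third step: the limit.}
The $g_j$ converge uniformly to a nonexpansive $g$ with $|g-g_0|\le\eps$ and $|g-g_j|\le t_j/j$. Hence $g^0(z;u)\ge\rho$ for all pairs of our dense set. By upper semicontinuity this holds for all $z$ and all unit $u$, which means that $\rho B_{X^*}\subset\del_Cg(z)$. For $i\ge j$ the graph of $\nabla g_i$ misses $O_j$, which gives (\ref{criterion}.2). By Proposition \ref{criterion}, $g$ is strongly determined.
\end{proof}

With spikes in place of bumps, we can destroy differentiability altogether.

\begin{theorem}[Determination of nowhere differentiable functions]\label{rough}
Let $X$ be a separable Banach space with $\dim X\ge2$. The continuous functions $g$ which are strongly determined and satisfy
\begin{equation}\label{wild}
\limsup_{y\to x}\frac{|g(y)-g(x)|}{\|y-x\|}=+\infty\quad\text{for all }x\in X
\end{equation}
are dense in the set of continuous functions. They are nowhere Hadamard differentiable, hence nowhere Fr\'echet differentiable.
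\end{theorem}

\begin{proof}
By the Stone-Weierstrass theorem, it is enough to approximate uniformly, within $\eps>0$, a $C^1$ function $g_0$ carried by a frame $Q_0$. Choose successive extensions $Q_j$ of $Q_0$ whose ranges $E_j$ have dense union. We construct functions $g_j$ carried by $Q_j$, and obstacles $O_j\subset E_j\times E_j^*$, such that $g_j|_{E_j}$ is free of $O_j$. We start from $O_0=\emptyset$.

At stage $j$, let $G:=g_{j-1}|_{E_j}$ and
\[
O:=\{(x,p)\in E_j\times E_j^*:(Q_{j-1}x,p|_{E_{j-1}})\in O_{j-1}\}.
\]
The limiting subgradients of $G$ at $x$ are the forms $p\circ Q_{j-1}$ with $p\in\del_L(g_{j-1}|_{E_{j-1}})(Q_{j-1}x)$. If $e$ is free at $(Q_{j-1}x,p)$, then $e\circ Q_{j-1}$ is free at $(x,p\circ Q_{j-1})$. So $G$ is free of $O$. Choose $\Gamma^j$ as in (\ref{criterion}.1). By Proposition \ref{spike}(a), $G$ is free of $O_j:=O\cup\Gamma^j_{\delta_j}$ for some $\delta_j>0$.

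Put $h_j:=\eps5^{-j}$. Choose a finite set of points near which $G$ is $C^1$, such that every point of $Q_j(jB_X)$ is within $h_j/j$ of one of them. At each of these points, add to $G$ a spike of height $h_j$ given by Proposition \ref{spike}(b). Take the supports disjoint, of diameter at most $h_j/j$, and so small that $G$ oscillates by at most $h_j/4$ on each. Let $g_j$ be the resulting function composed with $Q_j$.

The $g_j$ converge uniformly to a function $g$, with $0\le g-g_j\le h_j/4$ for all $j\ge0$. For $i\ge j$, the set $\del_L(g_i|_{E_i})$ misses $O_i$, and $O_i$ contains all $(x,p)$ with $(Q_jx,p|_{E_j})\in\Gamma^j_{\delta_j}$. Together with (F4) this gives (\ref{criterion}.2). So $g$ is strongly determined.

Let $x\in X$ and $j\ge\max(1,\|x\|)$. There are $x',x''\in x+E_j$, within $2h_j/j$ of $x$, such that $Q_jx'$ is the centre of a spike of stage $j$ and $Q_jx''$ is a boundary point of its support. Then $g_j(x')-g_j(x'')\ge3h_j/4$, so $g(x')-g(x'')\ge h_j/2$. At one of these two points, the quotient in \eqref{wild} is at least $j/8$. This proves \eqref{wild}.

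Finally, let $y_k\to x$ realize the upper limit in \eqref{wild}, and put $t_k:=|g(y_k)-g(x)|$ and $v_k:=(y_k-x)/t_k$. Then $t_k\to0$ and $v_k\to0$, while $|g(x+t_kv_k)-g(x)|/t_k=1$. This excludes Hadamard differentiability at $x$.
\end{proof}

We come to the case $\rho=1$. Strong determination is now impossible, since every linear function of norm one on Euclidean space satisfies $\del_Lf\subset\del_Lg$ (Remark \ref{final}(b)). So we keep the obstacles inside the open unit ball, and show that every unwanted solution of the inclusion decreases at unit rate along a half-line. We then use the reverse inclusion to rule out such half-lines.

\begin{theorem}[Determination with a maximal Clarke subdifferential]\label{maximal}
Let $n\ge2$, and let $B$ be the closed unit ball of the Euclidean space $\R^n$. The bounded nonexpansive functions $g$ with the following properties are dense in the set of nonexpansive functions:

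{\rm(a)} $\del_Cg(x)=B$ for all $x\in\R^n$;

{\rm(b)} if $f$ is proper, lsc and bounded below, and $\del_Lf\subset\del_Lg$, then $f=g+{\rm const}$;

{\rm(c)} if $f$ is proper and lsc, and $\del_Lf=\del_Lg$, then $f=g+{\rm const}$.
\end{theorem}

\begin{proof}
Let $S$ be the unit sphere. By scaling, truncation and mollification, it is enough to approximate within $\eps$, on a compact set $K$, a $C^1$ function $h$ with support in $K$ and $\Lip h<1$.

\step{First step: the initial pair.}
Let $Z$ be the set of $z\in\mathbb Z^n$ with $\dist(z,K)>1$, and let $\Omega:=\R^n\setminus Z$. Choose a $C^1$ function $\vartheta$ on $[0,+\infty[$ with $0\le\vartheta'\le1/2$, $\vartheta'=1/2$ on $[0,1/8]$ and $\vartheta=0$ on $[1/4,+\infty[$. Put
\[
g_0:=h+\sum_{z\in Z}\vartheta(|\cdot-z|).
\]
Fix $e\in S$. Let $W$ be the open $\frac1{20}$-neighbourhood of $\frac12S\cup[\frac12e,e]\cup S$, and put
\[
O_0:=\{x\in\Omega:\dist(x,Z)\le1/8\}\times(B\setminus W).
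\]
The pair $(g_0,O_0)$ is admissible, the frame being the identity. Since $n\ge2$, the set $W\cap{\rm int}\,B$ is connected. So the following holds for $j=0$, with $\rho_0=19/20$:
\begin{equation}\label{shell}
\rho_j<1,\qquad O_j\subset\Omega\times\rho_jB,\qquad\cR(g_j,O_j)\supset\Omega\times\{\rho_j<|p|<1\}.
\end{equation}

\step{Second step: the induction.}
Consider the quadruples $(a,r,s,v)$, where $a\in\mathbb Q^n$, the numbers $r,s>0$ are rational, $B[a,r]\setminus\{a\}\subset\Omega$, and $v$ belongs to a countable dense subset of $S$. We treat one quadruple at each stage $j\ge1$, each of them infinitely often.

Choose $\theta_j$ with $\max(\Lip g_{j-1},1-1/j)<\theta_j<1$. Choose a $C^1$ function $\chi_j$ with $0<\chi_j'\le1$ and $|\chi_j(t)-(t-s)^+|\le1/j$ for $t\in[0,2r]$. Put
\[
\psi_j:=g_{j-1}-g_{j-1}(a)+\theta_j|\cdot-a|,\qquad\varphi_j:=g_{j-1}-\chi_j\circ\psi_j,
\]
\[
\Gamma^j:=\{(y,\nabla\varphi_j(y)):r/(j+1)\le|y-a|\le r\}.
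\]
The vector $\nabla\varphi_j(y)$ is a convex combination of $\nabla g_{j-1}(y)$ and $-\theta_j(y-a)/|y-a|$, so its norm is less than $1$. It differs from $\nabla g_{j-1}(y)$, because $\nabla\psi_j(y)\ne0$. Hence Proposition \ref{reach}(b) applies to $\Gamma^j$.

Choose $\gamma>0$ and $\rho_j$ with $\max(\rho_{j-1},1-1/j)<\rho_j<1$ and $\Gamma^j_\gamma\subset\Omega\times\rho_jB$. Let $C\subset\Omega$ be the projection of $\Gamma^j_\gamma$, and let $q$ be a positive multiple of $v$ with $\rho_j<|q|<1$. The compact set $C\times\{q\}$ lies in $\cR(g_{j-1},O_{j-1})\setminus\Gamma^j$, hence in $\cR^\delta$ for some $\delta\le\gamma$. Put $O_j:=O_{j-1}\cup\Gamma^j_\delta$. Since the shell $\{\rho_j<|p|<1\}$ is connected, \eqref{shell} holds with $g_{j-1}$ in place of $g_j$.

Take $z_j\in\Omega\cap B(a,1/j)$. Proposition \ref{reach}(c) gives $g_j=g_{j-1}+b_j$ satisfying \eqref{shell} and $\nabla g_j(z_j)=q$, where $b_j$ has compact support in $\Omega$. Choose $t_j\in{]}0,1/j[$ with $g_j(z_j+t_jv)-g_j(z_j)>(1-1/j)t_j$. With $\eta:=\min(\eps,(1-\Lip g_0)/2)$, we take $b_j$ so small that
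\[
|b_j|\le2^{-j}\eta\min\bigl(1,\dist(\cdot,Z)^2\bigr),\qquad
|b_j|\le2^{-j}\min\Bigl(\frac{t_i}{i},\frac{1-\Lip g_i}{2i}\Bigr)\quad(1\le i<j).
\]

\step{Third step: the limit.}
The $g_j$ converge uniformly to a bounded nonexpansive $g$, with $|g-h|\le\eps$ on $K$. As in Theorem \ref{fat}, $g^0(a;v)\ge1$ on a dense set of pairs, and (a) follows. For every $i$ we have $|g(x)-g(y)|\le(\Lip g_i)|x-y|+(1-\Lip g_i)/i$, so
\begin{equation}\label{strict}
|g(x)-g(y)|<|x-y|\quad\text{for }x\ne y.
\end{equation}
With $\kappa:=\Lip g_0+\eta<1$, the first bound on $b_j$ gives
\begin{equation}\label{crater}
\del_Fg(z)=\tfrac12B\quad\text{and}\quad g(x)-g(z)\le\kappa|x-z|\qquad(z\in Z,\ x\in\R^n).
\end{equation}
By (F2), $\del_Lg$ misses the interior of each $O_j$. In particular it misses each $\Gamma^j$, and for $z\in Z$,
\begin{equation}\label{nearZ}
\del_Lg(x)\subset\overline W\ \text{ if }0<|x-z|<1/8,\qquad\del_Lg(z)\subset\tfrac12B\cup\overline W.
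\end{equation}

From now on, $f$ is proper and lsc with $\del_Lf\subset\del_Lg$, and $w:=f-g$. By (F3), $f$ is finite and nonexpansive.

\step{Fourth step: a local inequality.}
Put
\[
m(a,r):=\min_{|y-a|=r}f(y)-f(a)+r\in[0,2r].
\]
We claim that, for $a$ and $r$ as in the second step,
\begin{equation}\label{local}
w(y)\ge w(a)\quad\text{whenever }|y-a|<m(a,r)/2.
\end{equation}
Let $s\in{]}0,m(a,r)[$ be rational, and let $j$ run through the stages at which $(a,r,s)$ is treated. Since $\del_Ff$ misses $\Gamma^j$, each minimizer of $f-\varphi_j$ on $B[a,r]$ lies on the boundary sphere or within $r/(j+1)$ of $a$. On this ball, $f-\varphi_j$ converges uniformly to
\[
F:=w+(\psi-s)^+,\qquad\psi:=g-g(a)+|\cdot-a|.
\]
So $F$ attains its minimum at $a$ or on the sphere. On the sphere,
\[
F\ge f-g(a)+r-s\ge w(a)+m(a,r)-s>w(a)=F(a).
\]
Hence $F\ge w(a)$ on the ball. For $|y-a|\le s/2$ we have $\psi(y)\le s$, so $F(y)=w(y)$. This proves \eqref{local}.

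\step{Fifth step: descents.}
A \textit{descent} from $x$ to $y\ne x$ is a segment $[x,y]$ with $f(y)=f(x)-|x-y|$. Along it, $f$ decreases at unit rate. Let $\Sigma$ be the set of starting points of descents. If $a\notin\Sigma$, then $m(a,r)>0$ for all $r>0$.

\smallbreak
(i) \textit{$w$ is constant near each $a\in\Omega\setminus\Sigma$.}
Fix a rational $r\in{]}0,\dist(a,Z)[$. The continuous function $m(\cdot,r)$ is bounded away from zero near $a$. So \eqref{local} applies in both directions to any two rational points close enough to $a$, and (i) follows by continuity.

\smallbreak
(ii) \textit{No descent ends at a point $z\in Z\setminus\Sigma$.}
By \eqref{local} with $r=1/2$, the function $w$ has a local minimum at $z$. So $\frac12B\subset\del_Ff(z)$ by \eqref{crater}. Suppose that there is a descent from $z+tu$ to $z$, with $u\in S$ and $t>0$. Then $f\ge f(z)+t-|\cdot-z-tu|$, with equality at $z$, whence $u\in\del_Ff(z)$. By convexity,
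\[
\tfrac34u+\tfrac18B\subset\del_Ff(z)\subset\del_Lg(z).
\]
This ball lies in the shell $\{5/8\le|p|\le7/8\}$. By \eqref{nearZ}, the part of $\del_Lg(z)$ in that shell is within $1/20$ of the line $\R e$. Since $n\ge2$, it contains no ball of radius $1/8$, a contradiction.

\smallbreak
(iii) \textit{Every descent extends to a half-line along which $f$ decreases at unit rate.}
Otherwise there is a descent from $x$ to $y$ which cannot be prolonged beyond $y$. A descent from $y$ to $y'$ would give $|x-y|+|y-y'|=f(x)-f(y')\le|x-y'|$, so it would be such a prolongation. Hence $y\notin\Sigma$. By (ii), $y\in\Omega$, and by (i), $w$ is constant near $y$. Then $g$ decreases at unit rate along a segment, contrary to \eqref{strict}.

\smallbreak
By (iii) and the compactness of $S$, the set $\Sigma$ is closed. Punctured balls are connected, so (i) extends to the points of $Z\setminus\Sigma$. Thus $w$ is locally constant on $\R^n\setminus\Sigma$. If $f$ is bounded below, then $\Sigma=\emptyset$ by (iii). This proves (b).

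\step{Sixth step: use of the equality.}
Assume that $\del_Lf=\del_Lg$. We must again show that $\Sigma=\emptyset$.

Let $z\in Z$. Since $0\in\del_Lg(z)$, there are points $(x_i,p_i)\in\del_Ff$ converging to $(z,0)$. As $0\notin\overline W$, \eqref{nearZ} forces $x_i=z$ for large $i$. So $f$ has at $z$ a Fr\'echet subgradient of norm less than $1$, and $z\notin\Sigma$.

Suppose that $a\in\Sigma$, with $f(a-tu)=f(a)-t$ for some $u\in S$ and all $t\ge0$. For large $t$ there is $z\in Z$ within $\sqrt n$ of $a-tu$, and
\begin{equation}\label{steep}
\frac{f(a)-f(z)}{|a-z|}\ge\frac{t-\sqrt n}{t+\sqrt n}>\kappa.
\end{equation}
Let $x=(1-\mu)z+\mu a$ be the point of $\Sigma\cap[z,a]$ nearest to $z$. Then $\mu>0$, and $w$ is constant on $[z,x]$. By (iii), there is $u'\in S$ such that, for every $y$,
\[
f(y)\le\lim_{\tau\to+\infty}\bigl(f(x)-\tau+|y-x+\tau u'|\bigr)=f(x)+\la u',y-x\ra.
\]
Taking $y=z$ and $y=a$, we get $f(x)\ge(1-\mu)f(z)+\mu f(a)$. With \eqref{steep}, this gives
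\[
g(x)-g(z)=f(x)-f(z)\ge\mu\bigl(f(a)-f(z)\bigr)>\kappa|x-z|,
\]
contrary to \eqref{crater}. Hence $\Sigma=\emptyset$, and (c) is proved.
\end{proof}

\begin{remark}\label{final}
(a) The three theorems fail on the real line. A continuous $g:\R\to\R$ which is nowhere differentiable, or which is Lipschitz with $\del_Cg\supset[-\rho,\rho]$ everywhere, is monotone on no interval. Its local minimizers are then dense, so $0\in\del_Lg(x)$ for all $x$, and $f=0$ violates \eqref{impl}. If $g$ is nonexpansive and $\del_Cg\equiv[-1,1]$, the same argument applied to $g(x)-px$, $|p|<1$, gives $\del_Lg\equiv[-1,1]$. All the functions $g(\cdot+a)$ then have the same limiting subdifferential. They cannot all differ from $g$ by constants, since $g$ is not affine.
\smallbreak
(b) Theorem \ref{fat} fails for $\rho=1$. For Lipschitz $g$, the set $\del_Ag(x)$ is weak$^*$ compact and its weak$^*$ closed convex hull is $\del_Cg(x)$ \cite{Iof86}. If $\del_Cg\equiv B_{X^*}$, Milman's theorem shows that every extreme point $x^*$ of $B_{X^*}$ belongs to all the sets $\del_Ag(x)$. The function $f=x^*$ then violates Definition \ref{strong}.

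In an infinite-dimensional Hilbert space these extreme points are weakly dense in the ball, so $\del_Ag\equiv B_{X^*}$. Thus Theorem \ref{maximal}(c) has no analogue there for $\del_A$. We have not decided whether it holds for every norm on $\R^n$.
\smallbreak
(c) For the Clarke subdifferential of locally Lipschitz functions on separable spaces, determination by equality and determination by inclusion are equivalent \cite{BMW01}. By Theorem \ref{maximal} and (b), they are not equivalent for the limiting subdifferential on $\R^2$. Theorem \ref{formula} characterizes only the second property. In particular, \eqref{intform} recovers the functions of Theorem \ref{fat} on $\R^n$.
\smallbreak
(d) A Lipschitz function $g$ is upper semismooth at $x$ in the direction $u$, in the sense of \cite{Las17}, when its radial subderivative satisfies
\[
\limsup_{t\searrow0,\ u'\to u}g^r(x+tu';u)\le g^r(x;u).
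\]
Since $g^0(y;u)=\limsup_{y'\to y}g^r(y';u)$ at every $y$, the left-hand side is at least $\rho\|u\|$ for the functions of Theorem \ref{fat}. It equals $\|u\|$ for those of Theorem \ref{maximal}. So on every line, at almost every point, these functions fail to be upper semismooth in at least one of the two directions of the line.
\end{remark}

\end{document}
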